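\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}

\title{Vector-Space Markov Random Fields with Hidden Variables:\\ Minimax Graph Recovery via Bivariate Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph recovery in vector-space Markov random fields (VS-MRFs) when only some nodes are observed. The hidden nodes may be of any number and type, and may interact with each other in any way, provided that their total influence on each observed node is bounded. We show that they can neither create nor conceal an edge with a Gaussian, gamma, Dirichlet or Poisson endpoint. On bounded domains such an edge is determined by the joint law of its two endpoints alone, even if the base measures are unknown, and the graph on $p$ observed nodes can be recovered from $O(\log p)$ samples. For known full-dimensional families we find the minimax sample size, including the constant in its exponent: at width $\lambda$ and edge strength $\kappa\to0$ it is $\kappa^{-(2+o(1))\lambda^2/\kappa}\log p$. One linear program per pair of nodes attains it. Finally, high-dimensional nodes exhibit a sharp threshold. For directional data in $\R^m$ with width proportional to $m$, the sample size falls from exponential to at most linear in $m$ when the nuclear norm of the edges crosses $2\lambda^2$.
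\end{abstract}

\section{Introduction}

Markov random fields (MRFs) are fitted to data in order to separate direct interactions from dependence that passes through other variables. Building on \citet{besag} and \citet{yang12,yang14}, \citet{tansey} made this possible for a wide range of data types. In their vector-space MRFs (VS-MRFs), each node follows a multi-parameter exponential family given the others, and each edge carries a matrix of parameters. Their sparsistency theorem requires every node to be observed, as do later results without incoherence conditions \citep{shah}. Real data rarely comply. In their study of foods, for instance, the recipe and the manufacturer affect both the description and the nutrients, but are not nodes of the model.

Existing remedies restrict the hidden part of the model or ask for richer data. \citet{cpw} and \citet{taeb} use a low-rank hidden effect. \citet{bms} require hidden nodes that are far apart in a triangle-free graph, \citet{av} require large girth and correlation decay, and \citet{bkm} require ferromagnetic interactions. \citet{tan} use replicates that share their hidden values, and \citet{gmm} use trajectories of the Gibbs sampler. For the two classical models some such device is necessary, because a Gaussian or an Ising edge can be imitated exactly by hidden nodes of the same type.

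We show that this obstruction is special to those models. Suppose only that the hidden nodes shift the natural parameter of each observed node by a bounded amount. Then, among the families considered by \citet{tansey}, the only interactions that can be imitated are those between two discrete statistics (Theorem~\ref{thm:id}). On bounded domains we may even treat the other \emph{observed} nodes as hidden. Whether two nodes are conditionally independent given all the others is then a property of their own bivariate marginal.

This leads to a sparsistent estimator that examines one pair at a time and needs $O(\log p)$ samples (Theorem~\ref{thm:sparse}). Our main quantitative result is the exact price of the hidden variables. For full-dimensional families the minimax sample size is
\[
\kappa^{-(2+o(1))\lambda^2/\kappa}\,\log p ,
\]
where $\lambda$ bounds the total influence on a node and $\kappa$ is the strength of the weakest edge (Theorem~\ref{thm:minimax}). The price is exponential in $1/\kappa$, but it does not depend on the number of hidden nodes, the number of their states, or their graph. Vector-valued nodes can avoid the exponential cost: on spheres, edges of nuclear norm above $2\lambda^2$ are found from second moments, and this threshold is sharp (Theorem~\ref{thm:sphere}).

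Our methods come from deconvolution. The slow identification of an unknown Gaussian noise level was studied by \citet{matias} and \citet{bm}. \citet{lindsay} and \citet{wy} treat it by moments, and our lower bound uses Gauss quadrature as the latter do. \citet{gll} remove unknown product factors by a cross-ratio and continue the result analytically, as we do for base measures. The final step of Theorem~\ref{thm:id} is a form of identification at infinity \citep{chamberlain}. To our knowledge the consequences for graph recovery, the sharp exponent and the nuclear-norm threshold are new.

Section~\ref{sec:background} sets up the model and Section~\ref{sec:id} treats identifiability. Section~\ref{sec:learning} gives the estimators and their sample complexity, Section~\ref{sec:sphere} studies high-dimensional nodes, and Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

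\section{Background: VS-MRFs and Hidden Variables}
\label{sec:background}

Let $X_1,\dots,X_p$ be the observed nodes, with known sufficient statistics $U_r=B_r(X_r)\in\R^{m_r}$. By sufficiency we may work with the $U_r$. Let $\mu_r$ be the image under $B_r$ of the base measure, made into a probability measure by absorbing a fixed natural parameter. The families are minimal, so the support $S_r$ of $\mu_r$ affinely spans $\R^{m_r}$.

In a pairwise VS-MRF, the natural parameter of node $r$ given the rest is $h_r+\sum_{t\ne r}\theta_{rt}U_t$, where $\theta_{rt}=\theta_{tr}^\top\in\R^{m_r\times m_t}$ and $h_r$ is a constant. Hidden nodes make $h=(h_1,\dots,h_p)$ random. We call $h$ the \emph{hidden field}, and consider the joint law
\begin{equation}
\label{model}
P(du,dh)\propto\exp\Big\{\sum_r\langle h_r,u_r\rangle+\sum_{r<t}u_r^\top\theta_{rt}u_t\Big\}\prod_r\mu_r(du_r)\,\pi(dh),
\end{equation}
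where $\pi$ is an unknown finite measure and the right side is assumed integrable. The hidden field is \emph{bounded} if $\pi$ has compact support.

This form covers every pairwise VS-MRF with some nodes unobserved. It also allows arbitrary factors among hidden nodes, and an arbitrary function of the hidden nodes as each $h_r$. It does not allow a third node to modulate the interaction between two observed nodes.

Our target is the edge set $E=\{\{r,t\}:\theta_{rt}\ne0\}$. A pair is absent from $E$ exactly when it is conditionally independent given all other nodes, hidden and observed. The data are $n$ independent copies of $U$. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms.

\section{Identifiability in the Hidden-variable Case}
\label{sec:id}

Fix two observed nodes $r,t$. The rest of the model acts on them through the \emph{cavity fields}
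\[
a=h_r+\sum_{s\ne r,t}\theta_{rs}U_s,\qquad b=h_t+\sum_{s\ne r,t}\theta_{ts}U_s .
\]

\begin{lemma}
\label{lem:cavity}
Let $A$ be an event of positive probability, determined by $h$ and $(U_s)_{s\ne r,t}$, on which $\|a\|,\|b\|\le R$. Given $A$, the pair $(U_r,U_t)$ has density
\begin{equation}
\label{pair}
F(u,v)=e^{u^\top\theta_{rt}v}L_\nu(u,v),\qquad
L_\nu(u,v)=\int e^{\langle a,u\rangle+\langle b,v\rangle}\,\nu(da,db),
\end{equation}
with respect to $\mu_r\otimes\mu_t$. Here $\nu$ is a finite positive measure on $\{\|a\|,\|b\|\le R\}$.
\end{lemma}

\begin{proof}
Collect the factors of \eqref{model} that involve neither $u_r$ nor $u_t$, restrict them to $A$, and let $\nu$ be the suitably normalized image of this measure under $(a,b)$. It is finite because $F$ integrates to one and the integrand in \eqref{pair} is bounded below on bounded sets.
\end{proof}

We call any distribution of the form \eqref{pair}, with $\nu$ compactly supported, a \emph{pair law}. For fixed $u,u'$, the ratio $L_\nu(u,v)/L_\nu(u',v)$ is bounded above and below as $v$ ranges over all of $\R^{m_t}$. The same ratio for the edge factor is exponential in $v$. We only see $v\in S_t$, but $F$ is entire, so the data determine more than that.

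Define the \emph{hull} and the \emph{bounded directions} of node $t$ by
\begin{align*}
\widehat S_t&=\{v\in\R^{m_t}: f(v)=0\text{ for every entire }f\text{ that vanishes on }S_t\},\\
W_t&=\{w\in\R^{m_t}:\langle w,\cdot\rangle\text{ is bounded on }\widehat S_t\}.
\end{align*}
Let $W_r\otimes W_t$ be the space of matrices with columns in $W_r$ and rows in $W_t$. It is zero as soon as one of $W_r,W_t$ is zero.

\begin{theorem}
\label{thm:id}
Consider two models \eqref{model} with the same sufficient statistics, bounded hidden fields, possibly different base measures, and edge parameters $\theta,\theta'$.
\begin{enumerate}
\item[(a)] If they give the same law to $U$, then $\theta_{rt}-\theta'_{rt}\in W_r\otimes W_t$ for all $r\ne t$.
\item[(b)] If all supports are bounded, the conclusion for $r,t$ needs only that they give the same law to $(U_r,U_t)$.
\end{enumerate}
Conversely, suppose that each functional in $W_r$ takes finitely many values on $S_r$, and likewise for $t$. Then every $\Delta\in W_r\otimes W_t$ equals $\theta_{rt}-\theta'_{rt}$ for two such models with the same base measures and the same law of $U$.
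\end{theorem}

The proof is in Appendix~\ref{app:id}. The bound on the hidden fields need not be known.

\subsection{Standard node families}
\label{sec:families}

\emph{Scalar statistics.} If $S_t\subset\R$ is infinite, it is unbounded or has an accumulation point. In both cases $W_t=0$. This covers Poisson, exponential and all continuous one-parameter nodes. Thus an edge between scalar statistics is identifiable if and only if one of them takes infinitely many values.

\emph{Analytic statistics.} Suppose that $B_t$ is real-analytic on a connected open set $\Omega$, and that the support of the base measure contains an open subset of $\Omega$. Then $\widehat S_t\supset B_t(\Omega)$ by the identity theorem. No nonzero linear combination of $(x,x^2)$ is bounded on $\R$. The same is true of $(x,\log x)$ on $(0,\infty)$ and of $(\log x_i)_i$ on the open simplex. Hence $W_t=0$ for Gaussian nodes with unknown variance, gamma nodes and Dirichlet nodes, and also for their truncations to any open set.

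\emph{Discrete and point-inflated nodes.} For Bernoulli, categorical and multinomial nodes, $W_t$ is the whole space. For a point-inflated version of a continuous family above, $W_t$ is spanned by the indicators of the inflated points. Indeed, each indicator $v_i$ satisfies $v_i(v_i-1)=0$ on the hull, and the hull contains that of the continuous part.

For all these families the converse in Theorem~\ref{thm:id} applies. The unidentifiable part of an edge is exactly its block of discrete--discrete parameters.

\subsection{The role of bounded fields}

Call a node \emph{full-dimensional} if $\mu_r$ dominates a positive multiple of Lebesgue measure on some cube. For these nodes, identifiability persists up to Gaussian tails and fails there.

\begin{proposition}
\label{prop:tails}
Suppose that all supports are bounded.
\begin{enumerate}
\item[(a)] For every matrix $\Delta$ there are two models with Gaussian $\pi$, the same law of $U$, and $\theta_{rt}-\theta'_{rt}=\Delta$.
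\item[(b)] If $r,t$ are full-dimensional, the law of $(U_r,U_t)$ determines $\theta_{rt}$ among all models with $\int e^{c\|h\|^2}d\pi<\infty$ for every $c$.
\end{enumerate}
\end{proposition}

\section{Learning VS-MRFs with Hidden Variables}
\label{sec:learning}

\subsection{Estimation procedure}
\label{sec:procedure}

For a law $P$ of $(u,v)$, let $M_D(P)$ be the vector of expectations of all monomials of degree at most $D$. Let $\widehat M_{rt}$ be its empirical version for $(U_r,U_t)$. Our general estimator takes $\widehat\theta_{rt}$ to be the edge parameter of a solution of
\begin{equation}
\label{estimator}
\underset{P\in\mathcal N}{\text{minimize}}\quad\|\widehat M_{rt}-M_D(P)\|_\infty .
\end{equation}
Here $\mathcal N$ is a finite net of pair laws, specified in Appendix~\ref{app:sparse}, which depends neither on $p$ nor on the data.

When the base measures are known, deciding whether an edge is present is a convex problem. Write $P_{r,a}\propto e^{\langle a,u\rangle}\mu_r(du)$. The pair laws with $\theta_{rt}=0$ are precisely the mixtures of products $P_{r,a}\otimes P_{t,b}$. Given a bound $\lambda$ on the fields and a tolerance $\eta$, let $(a_i,b_i)$ run through a product of $\eta/2$-nets of the balls of radius $\lambda$. We declare an edge if
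\begin{equation}
\label{lp}
\min_{w\ge0,\ \sum_iw_i=1}\ \Big\|\widehat M_{rt}-\sum_iw_i\,M_D(P_{r,a_i}\otimes P_{t,b_i})\Big\|_\infty>2\eta .
\end{equation}
This is a linear program. Neither procedure needs more than two nodes to be observed together.

\subsection{Sparsistency}

\subsubsection{Notation}

Let $m=\max_rm_r$. We measure an edge by its identifiable part,
\[
|\theta|_{rt}=\min_{\Delta\in W_r\otimes W_t}\|\theta-\Delta\|_\op .
\]
This is $\|\theta\|_\op$ whenever one endpoint has no bounded direction. Throughout, $p\ge2$ and the error probability $\delta$ lies in $(0,1/4]$.

\subsubsection{Assumptions}

\begin{assumption}[Width]
\label{as:width}
Each $S_r$ lies in the unit ball, and $\|h_r\|+\sum_{t\ne r}\|\theta_{rt}\|_\op\le\lambda$ for all $r$ and $\pi$-almost all $h$.
\end{assumption}

\begin{assumption}[Node types]
\label{as:types}
Each $\mu_r$ has a density with values in $[1/\Lambda,\Lambda]$ with respect to a known probability measure $\mu_r^0$, taken from a fixed finite list.
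\end{assumption}

\begin{assumption}[Edge strength]
\label{as:edge}
$|\theta_{rt}|_{rt}\ge\kappa$ for every $\{r,t\}\in E$.
\end{assumption}

The case $\Lambda=1$ is that of known base measures. For $\Lambda>1$ the unknown densities need not be smooth. There is no incoherence condition and no restriction on $\pi$ beyond Assumption~\ref{as:width}.

\subsubsection{Sparsistency theorems}

\begin{theorem}
\label{thm:sparse}
There are $D$, nets $\mathcal N$ and a constant $C$, depending only on the list of node types and on $\Lambda,\lambda,\kappa$, with the following property. Under Assumptions~\ref{as:width} and~\ref{as:types}, if $n\ge C\log(p/\delta)$, then with probability at least $1-\delta$:
\begin{itemize}
\item the estimator \eqref{estimator} satisfies $|\widehat\theta_{rt}-\theta_{rt}|_{rt}<\kappa/2$ for all $r\ne t$;
\item if Assumption~\ref{as:edge} also holds, the pairs with $|\widehat\theta_{rt}|_{rt}>\kappa/2$ are exactly the edges.
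\end{itemize}
The computation takes at most $Cnp^2$ arithmetic operations.
\end{theorem}

Theorem~\ref{thm:sparse} covers all families, but its constant comes from compactness. The next theorem gives the optimal constant for full-dimensional nodes. Let $n^*$ be the least $n$ for which some estimator, with access to all observed nodes, returns $E$ with probability at least $1-\delta$ in every model satisfying Assumptions~\ref{as:width}--\ref{as:edge}.

\begin{theorem}
\label{thm:minimax}
Fix $\lambda$, $\Lambda$ and a list of full-dimensional node types, and let $\kappa\to0$. The following hold uniformly in $p$, $\delta$ and the assignment of types to nodes.
\begin{enumerate}
\item[(a)] If the base measures are known, then
\[
n^*=\exp\Big\{(2+o(1))\,\frac{\lambda^2}{\kappa}\log\frac1\kappa\Big\}\,\log\frac p\delta .
\]
The test \eqref{lp} attains this, with $O(n^m)$ variables in each linear program. The lower bound holds even if the observed nodes form independent pairs, each with one hidden neighbor.
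\item[(b)] If the base measures are unknown, the same lower bound holds, and the upper bound holds with $16$ in place of $2$.
\end{enumerate}
\end{theorem}

Equivalently, with $N=n/\log(p/\delta)$, the weakest edge that can be detected in (a) has strength $(2+o(1))\lambda^2\log\log N/\log N$. Using more than two nodes at a time cannot improve this constant.

The constant arises as follows. Along a suitable line, an edge of strength $\kappa$ looks like a Gaussian component of variance $2\kappa$ in a cavity field confined to $[-2\lambda,2\lambda]$. Gauss quadrature imitates about $\lambda^2/\kappa$ moments of such a component inside that interval. Lemma~\ref{lem:jacobi} shows that nothing imitates appreciably more, whatever else the field contains. Seeing a discrepancy in the $j$th moment costs $j^{(2+o(1))j}$ samples. The details are in Appendix~\ref{app:minimax}.

\subsection{Unbounded domains}

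Untruncated Gaussian, gamma and Dirichlet nodes have unbounded statistics, so observed neighbors make the cavity fields unbounded. When the observed degree is bounded, we can discard the samples in which those neighbors are large.

\begin{corollary}
\label{cor:unbounded}
Drop the unit-ball requirement from Assumption~\ref{as:width}. Suppose instead that the observed graph has degree at most $d$, and that $P(\|U_r\|>R)\le1/(8d+4)$ for all $r$ and a known $R\ge1$. Suppose that each $\mu_r^0$ remains minimal when restricted to the ball of radius $R$, and define $W_r$ from this restriction. Then under Assumptions~\ref{as:width}--\ref{as:edge}, $E$ can be recovered with probability $1-\delta$ from $n=O(\log(p/\delta))$ samples in time $O(np^{4d+2})$. The constants depend only on the node types and $\Lambda,\lambda,\kappa,d,R$.
\end{corollary}

By Section~\ref{sec:families}, restriction to a large ball does not change $W_r$ for Gaussian, gamma, Dirichlet, finite or point-inflated continuous nodes.

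\section{Case Study: High-dimensional Directional Nodes}
\label{sec:sphere}

So far the dimension of the nodes has been fixed. When it grows, a second mechanism appears, because an edge of high rank needs a long hidden field to imitate it. We make this precise for von Mises--Fisher nodes, where each $\mu_r$ is uniform on the unit sphere of $\R^m$ and $m\ge3$.

\begin{theorem}
\label{thm:sphere}
For these nodes and bounded hidden fields, the law of $(U_r,U_t)$ determines $\theta_{rt}$. Moreover, let $0<\varepsilon<1$ and $0<\lambda\le\varepsilon m/32$. Consider the models that satisfy Assumption~\ref{as:width} and have $\|\theta_{rt}\|_*\ge\kappa$ on every edge.
\begin{enumerate}
\item[(a)] Suppose $\kappa\ge(2+\varepsilon)\lambda^2$. Declare an edge when the empirical mean of $m^2U_rU_t^\top$ has nuclear norm above $(1+\varepsilon/2)\lambda^2$. This recovers $E$ with probability $1-\delta$ once $n\ge C\varepsilon^{-2}\lambda^{-4}m^5\log(p/\delta)$, where $C$ is universal.
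\item[(b)] Suppose $\kappa\le(2-\varepsilon)\lambda^2$. Every estimator with error probability at most $1/4$ needs $n\ge\frac12e^{\varepsilon^2m/128}$.
\end{enumerate}
\end{theorem}

For $\lambda=\varepsilon m/32$, the bound in (a) is $O(\varepsilon^{-6}m\log(p/\delta))$. Above the threshold, the graph can therefore be learned under arbitrary bounded confounding from a number of samples linear in $m$, although each edge has $m^2$ parameters. Just below it, exponentially many are needed. The first assertion also shows that the finiteness condition in the converse of Theorem~\ref{thm:id} cannot be dropped, since here $W_r=\R^m$.

\section{Conclusion}
\label{sec:conclusion}

For the standard continuous node types, direct interactions can be distinguished from bounded hidden confounding without any model of the confounders. We have identified which interactions survive, found the minimax sample size for known full-dimensional families, and located a sharp threshold for high-dimensional nodes. We have not determined the best constant in Theorem~\ref{thm:minimax}(b), nor the rate in $\kappa$ for statistics supported on curved sets, such as the gamma and Dirichlet statistics. For those we have the lower bound of Theorem~\ref{thm:minimax}, whose proof applies to every bounded family, and the non-explicit upper bound of Theorem~\ref{thm:sparse}.

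\appendix

\section{Proof of Theorem \ref{thm:id}}
\label{app:id}

\begin{lemma}
\label{lem:id}
If two pair laws with parameters $(\theta,\nu,\mu_r,\mu_t)$ and $(\theta',\nu',\mu'_r,\mu'_t)$ coincide, then $\Delta=\theta-\theta'$ lies in $W_r\otimes W_t$.
\end{lemma}

\begin{proof}
Write $L=L_\nu$ and $L'=L_{\nu'}$. The densities $F,F'$ are positive, so $\mu_r'$ is equivalent to $\mu_r$ and $\mu_t'$ to $\mu_t$. Thus $F/F'$ is almost everywhere the product of a function of $u$ and a function of $v$. Taking a cross-ratio eliminates both functions:
\begin{multline}
\label{cross}
e^{(u-u')^\top\Delta(v-v')}\,L(u,v)L(u',v')L'(u,v')L'(u',v)\\
=L'(u,v)L'(u',v')L(u,v')L(u',v).
\end{multline}
This holds almost everywhere, and hence by continuity for all $u,u'\in S_r$ and $v,v'\in S_t$.

Fix $u,u',v'$. Both sides are entire in $v$, so \eqref{cross} holds for all $v\in\widehat S_t$. All factors are positive there, and taking logarithms gives
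\[
(u-u')^\top\Delta v=\log\frac{L'(u,v)}{L'(u',v)}-\log\frac{L(u,v)}{L(u',v)}+\text{const}.
\]
If $\|a\|\le R$ on the supports of $\nu$ and $\nu'$, each logarithm is at most $R\|u-u'\|$ in absolute value, for every real $v$. Hence $\Delta^\top(u-u')\in W_t$. The differences $u-u'$ span $\R^{m_r}$, so the rows of $\Delta$ lie in $W_t$. By symmetry its columns lie in $W_r$.
\end{proof}

For (a), apply Lemmas~\ref{lem:cavity} and~\ref{lem:id} with $A=\{\|U_s\|\le R\text{ for all }s\ne r,t\}$ and $R$ large. For (b), take $A$ to be the whole space.

For the converse, let $T$ be the orthogonal projection of $S_r\times S_t$ onto $W_r\times W_t$. It is a finite set. The functions $z\mapsto e^{\langle c,z\rangle}$ with $c\in W_r\times W_t$ span $\R^T$, since otherwise a nontrivial exponential sum in $c$ would vanish identically. Choose a basis among them, and let $L$ be the sum of its elements. The combinations of the basis with positive coefficients form an open cone containing $L$. The function $u^\top\Delta v$ depends only on the projection of $(u,v)$, so $e^{u^\top\Delta v/N}L$ lies in this cone for a large integer $N$. Taking $N$th powers gives finitely supported positive measures $\nu_0,\nu_1$ on $W_r\times W_t$ with
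\[
e^{u^\top\Delta v}L_{\nu_0}(u,v)=L_{\nu_1}(u,v)\quad\text{on }S_r\times S_t .
\]
Both sides are bounded there. Take $\theta_{rt}=\Delta$ with hidden measure $\nu_0$ in one model, and $\theta'_{rt}=0$ with $\nu_1$ in the other, and set all other parameters to zero. \qed

\paragraph{Proof of Proposition~\ref{prop:tails}.}
For (a), write the singular value decomposition $\Delta=\sum_i\tau_ie_if_i^\top$, and let $G_i\sim N(0,\tau_i/2)$ be independent. The Hubbard--Stratonovich identity gives the two models:
\[
e^{u^\top\Delta v}\,\E e^{\sum_iG_i(\langle e_i,u\rangle-\langle f_i,v\rangle)}=\E e^{\sum_iG_i(\langle e_i,u\rangle+\langle f_i,v\rangle)} .
\]

For (b), the construction in Lemma~\ref{lem:cavity} reweights $\pi$ by at most $Ce^{C\|h\|}$ and shifts it by bounded amounts. So \eqref{pair} holds with a measure $\nu$ that satisfies the same tail condition, and $L_\nu$ is entire. The inequality $\langle c,z\rangle\le\epsilon\|z\|^2+\|c\|^2/(4\epsilon)$ bounds $\log L_\nu(z)$ above by $o(\|z\|^2)$. Jensen's inequality bounds it below by $-O(1+\|z\|)$. Since $S_r,S_t$ have interior points, \eqref{cross} holds for all real arguments. Taking $(u,v,u',v')=(se,sf,0,0)$ gives $s^2e^\top\Delta f=o(s^2)$ for all $e,f$. Thus $\Delta=0$. \qed

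\section{Proof of Sparsistency}
\label{app:sparse}

There are at most $(D+1)^{2m}$ monomials for each pair, and each is bounded by one. By Hoeffding's inequality, all empirical moments of all pairs are within $\eta$ of their means with probability at least $1-\delta$, provided that
\begin{equation}
\label{hoeffding}
n\ge2\eta^{-2}\log\big(p^2(D+1)^{2m}/\delta\big).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:sparse}.}
Fix a pair of node types. Let $\mathcal K$ be the set of tuples $\omega=(\theta,\nu,g_r,g_t)$ in which $\|\theta\|_\op\le\lambda$, $\nu$ is a probability measure on $\{\|a\|,\|b\|\le\lambda\}$, and $g_r,g_t$ are measurable functions with values in $[1/\Lambda,\Lambda]$. Give $\nu$ the weak topology, and give $g_r,g_t$ the weak-$*$ topologies of $L^\infty(\mu_r^0)$ and $L^\infty(\mu_t^0)$. Then $\mathcal K$ is compact and metrizable. Put
\[
P_\omega(du,dv)\propto e^{u^\top\theta v}L_\nu(u,v)\,g_r(u)g_t(v)\,\mu_r^0(du)\mu_t^0(dv).
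\]
By Lemma~\ref{lem:cavity}, the true law of $(U_r,U_t)$ is $P_\omega$ for some $\omega$ with $\theta=\theta_{rt}$.

Every moment of $P_\omega$ is continuous in $\omega$. Indeed, along a convergent sequence, the functions $e^{u^\top\theta v}L_\nu$ converge pointwise and are equicontinuous, so they converge uniformly on the product of the unit balls. The measures $g_r\mu_r^0\otimes g_t\mu_t^0$ converge weakly, because their moments converge. The normalizing constants are bounded below.

The set $\{(\omega,\omega'):|\theta-\theta'|_{rt}\ge\kappa/2\}$ is compact. Moments determine a compactly supported law, so by Lemma~\ref{lem:id} this set is covered by the increasing open sets
\[
\{(\omega,\omega'):\|M_D(P_\omega)-M_D(P_{\omega'})\|_\infty>1/D\},\qquad D=1,2,\dots
\]
A single $D$ therefore suffices, and we choose one that works for all pairs of types.

Let $\eta=1/(3D)$. Let $\mathcal N$ be a finite subset of $\mathcal K$ whose moment vectors form an $\eta$-net of all moment vectors. Under \eqref{hoeffding}, the minimum in \eqref{estimator} is at most $2\eta$. The minimizer thus has moments within $3\eta=1/D$ of the true ones, and $|\widehat\theta_{rt}-\theta_{rt}|_{rt}<\kappa/2$. The remaining claims follow at once. \qed

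\paragraph{Proof of Corollary~\ref{cor:unbounded}.}
Fix $r,t$. Let $T^*$ be the set of their other observed neighbors, so that $|T^*|\le2d$. For a set $T$ of at most $4d$ other nodes, retain the samples with $\|U_s\|\le R$ for all $s\in T\cup\{r,t\}$. Each sample is retained with probability at least $1/2$. Let $\widehat\theta(T)$ be the estimate \eqref{estimator} from the retained samples, using the restricted base measures.

If $T\supset T^*$, the retained samples follow a pair law with cavity fields bounded by $\lambda R$. After the statistics are rescaled by $R$, the preceding proof applies. There are at most $p^{4d+2}$ triples $(r,t,T)$, and each retains at least $n/4$ samples except with probability $e^{-n/8}$. Hence $O(\log(p/\delta))$ samples ensure that $|\widehat\theta(T)-\theta_{rt}|_{rt}<\kappa/6$ simultaneously for all triples with $T\supset T^*$.

Call a set $T$ of size at most $2d$ \emph{stable} if $|\widehat\theta(T\cup T')-\widehat\theta(T)|_{rt}\le\kappa/3$ for all $T'$ of size at most $2d$. The set $T^*$ is stable. Any stable $T$ satisfies $|\widehat\theta(T)-\theta_{rt}|_{rt}<\kappa/2$, as we see by taking $T'=T^*$. Search for a stable set and threshold its estimate at $\kappa/2$. \qed

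\section{Proof of the Minimax Rate}
\label{app:minimax}

For a polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Fix $\gamma\in(0,1)$. Constants $C$ may change from line to line and depend on $\gamma,\lambda,\Lambda$ and the node types, but not on $\kappa,p,\delta$.

\subsection{Two lemmas on polynomials}

\begin{lemma}
\label{lem:jacobi}
For each $R>0$ there are $k_0$ and $C$, depending only on $R$ and $\gamma$, with the following property. Let $Y=Y_0+\sigma G$, where $|Y_0|\le R$ and $G$ is an independent standard normal variable. If $k\ge k_0$ and $4\sigma^2k\ge(1+\gamma)R^2$, then every finite positive measure $\xi$ on $[-R,R]$ satisfies
\[
\max_{0\le j\le2k+1}\Big|\int y^j\,d\xi-\E Y^j\Big|\ge C^{-k}.
\]
\end{lemma}

\begin{proof}
Let $\varphi_j$ be the orthonormal polynomials of $Y$, with positive leading coefficients and recurrence
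\[
y\varphi_j=\alpha_{j+1}\varphi_{j+1}+\beta_j\varphi_j+\alpha_j\varphi_{j-1}.
\]
Comparing leading coefficients gives $\E[\varphi_j'(Y)\varphi_{j-1}(Y)]=j/\alpha_j$, so that $\E\varphi_j'(Y)^2\ge j^2/\alpha_j^2$. On the other hand, expansion in Hermite polynomials shows that $\E f'(G)^2\le j\,\E f(G)^2$ for every polynomial $f$ of degree $j$. Applying this conditionally on $Y_0$ gives $\sigma^2\E\varphi_j'(Y)^2\le j$. Therefore
\begin{equation}
\label{jacobi}
\alpha_j\ge\sigma\sqrt j .
\end{equation}

Let $\ell=\lfloor\sqrt k\rfloor$ and define
\[
q_\pm=\ell^{-1/2}\sum_{j=k-\ell+1}^k(\pm1)^j\varphi_j,\qquad
w(y)=(R-y)q_+(y)^2+(R+y)q_-(y)^2 .
\]
The polynomial $w$ has degree at most $2k+1$ and is nonnegative on $[-R,R]$. We have $\E q_\pm(Y)^2=1$, and the terms $\beta_j$ cancel in $\E w(Y)$. By \eqref{jacobi},
\[
\E w(Y)=2R-\frac4\ell\sum_{j=k-\ell+2}^k\alpha_j
\le2R\Big[1-\Big(1-\frac1\ell\Big)\sqrt{1-\frac\ell k}\,\sqrt{1+\gamma}\Big]\le-\frac{\gamma R}2
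\]
for large $k$. Thus $\int w\,d\xi-\E w(Y)\ge\gamma R/2$, and it remains to show that $\|q_\pm\|_1\le C^k$.

Let $q$ be either polynomial. Some $y_0\in[-R,R]$ has $\E q(y_0+\sigma G)^2\le1$. Hence
\[
q(y)=\sum_{j\le k}c_j\,\frac{\mathrm{He}_j((y-y_0)/\sigma)}{\sqrt{j!}},\qquad|c_j|\le1 .
\]
For $l=j-2i$, the squared coefficient of $x^l$ in $\mathrm{He}_j(x)/\sqrt{j!}$ is
\[
\frac{j!}{4^i\,i!^2\,l!^2}=\binom jl\binom{2i}i\frac{4^{-i}}{l!}\le\frac{2^j}{l!}.
\]
Also $\sigma^{-2l}/l!\le e^{1/\sigma^2}\le e^{4k/R^2}$. It follows that
\[
\|q\|_1\le(k+1)^2\,2^{k/2}e^{2k/R^2}(1+R)^k\le C^k. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:poly}
Let $D\ge4$ and fix the number of variables.
\begin{enumerate}
\item[(a)] If $\mu$ dominates a fixed multiple of Lebesgue measure on a fixed cube, then $\|q\|_1\le C^D\|q\|_{L^2(\mu)}$ for every polynomial $q$ of degree at most $D$.
\item[(b)] If $f$ is entire and $|f(z)|\le e^{A(1+\|z\|^2)}$, then its Taylor polynomial $f_D$ of degree $D$ satisfies $\|f_D\|_1\le C$, and $|f-f_D|\le C^DD^{-D/2}$ on $\{\|z\|\le2\}$. Here $C$ depends on $A$.
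\end{enumerate}
\end{lemma}

\begin{proof}
For (a), expand $q$ in the orthonormal tensor Legendre basis of the cube. The number of terms is polynomial in $D$, and each coefficient is at most $C\|q\|_{L^2(\mu)}$. By the three-term recurrence, each basis element has $\|\cdot\|_1\le C^D$.

The first claim in (b) is Cauchy's estimate on the polydisc of radius two. For the second, apply Cauchy's estimate to $s\mapsto f(sz)$ on $|s|=\sqrt D$. The coefficient of $s^j$ is at most $e^{A(1+4D)}D^{-j/2}$, and we sum over $j>D$.
\end{proof}

\subsection{Upper bound for known base measures}

Set
\[
k=\Big\lceil\frac{(1+\gamma)\lambda^2}{2\kappa}\Big\rceil,\qquad D=6k,\qquad\eta=k^{-(2+\gamma)k}.
\]
Consider two pair laws with fields bounded by $\lambda$. The first has density $F=e^{u^\top\theta v}L_\nu$, where $\tau=\|\theta\|_\op\in[\kappa,\lambda]$. The second has density $F'=L_{\nu'}$ and no edge. Let $\zeta$ be the sup-norm distance between their vectors $M_D$. We claim that $\zeta\ge4\eta$ for small $\kappa$.

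Both densities integrate to one, so $\nu$ and $\nu'$ have masses in $[e^{-3\lambda},e^{3\lambda}]$. Lemma~\ref{lem:poly}(b) therefore applies to $F-F'$. Let $q$ be its Taylor polynomial of degree $D$, and write $\mu=\mu_r\otimes\mu_t$. Then
\[
\int q^2\,d\mu\le\int q\,(F-F')\,d\mu+\|q\|_1C^kk^{-3k}\le\|q\|_1\big(\zeta+C^kk^{-3k}\big).
\]
Lemma~\ref{lem:poly}(a) now gives
\begin{equation}
\label{taylor}
\|q\|_1\le C^k\big(\zeta+k^{-3k}\big).
\end{equation}

Choose unit vectors $e,f$ with $e^\top\theta f=\tau$. Then
\[
F(se,sf)=e^{\tau s^2}\int e^{s(\langle a,e\rangle+\langle b,f\rangle)}\,d\nu .
\]
Divided by the mass of $\nu$, this is the moment generating function of $Y_0+\sigma G$, with $|Y_0|\le R=2\lambda$ and $\sigma^2=2\tau$. Divided by the same mass, $F'(se,sf)$ is the Laplace transform of a positive measure on $[-R,R]$. For $j\le2k+1$, the $j$th moments of these two measures differ by at most $e^{3\lambda}j!\,\|q\|_1$. Our choice of $k$ gives $4\sigma^2k\ge(1+\gamma)R^2$. Lemma~\ref{lem:jacobi} and \eqref{taylor} thus yield
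\[
C^{-k}\le(2k+1)!\,\big(\zeta+k^{-3k}\big).
\]
Hence $\zeta\ge C^{-k}k^{-2k}\ge4\eta$ for large $k$, as claimed.

Now suppose that all empirical moments are accurate to within $\eta$. For an edge, the left side of \eqref{lp} is at least $3\eta$. For a non-edge it is at most $2\eta$. To see this, note that each moment of $P_{r,a}\otimes P_{t,b}$ is $1$-Lipschitz in $a$ and in $b$, since its directional derivatives are covariances of variables bounded by one. Moving the mixing measure to the net therefore changes the moments by at most $\eta$.

So the test is correct on every pair. By \eqref{hoeffding}, it needs $Ck^{(4+2\gamma)k}(\log k)\log(p/\delta)$ samples, and
\[
(4+2\gamma)k\log k=\big((2+\gamma)(1+\gamma)+o(1)\big)\frac{\lambda^2}\kappa\log\frac1\kappa .
\]
Since $\gamma$ is arbitrary, the upper bound follows. The net has at most $(C/\eta)^{2m}=O(n^m)$ points.

\subsection{Lower bound}

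Now let $k=\lfloor(\lambda-\kappa)^2/(2\kappa)\rfloor$. Let $Z$ follow the $k$-point Gauss quadrature of $N(0,\kappa/2)$, which matches the Gaussian moments up to order $2k-1$. Its atoms are $\sqrt{\kappa/2}$ times the zeros of $\mathrm{He}_k$. These zeros are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. Hence $|Z|\le\sqrt{2k\kappa}\le\lambda-\kappa$.

Put $\Phi(s)=\E e^{sZ}$. Since $\kappa\le\lambda^2/(2k)$, for $|s|\le2$ we have
\[
\big|\Phi(s)-e^{\kappa s^2/4}\big|\le\sum_{j\ge2k}\frac{(2\lambda)^j}{j!}+\sum_{j\ge k}\frac{\kappa^j}{j!}\le\Big(\frac Ck\Big)^{2k}.
\]

For two nodes, choose unit vectors $e,f$ and write $x=\langle e,u\rangle$ and $y=\langle f,v\rangle$. Consider the following models, both of width at most $\lambda$.
\begin{itemize}
\item There is no edge, and $\pi$ is the law of $(Ze,Zf)$. The density is proportional to $\Phi(x+y)$.
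\item There is an edge $\kappa ef^\top$, and $\pi$ is the law of $(Ze,-Zf)$. The density is proportional to $e^{\kappa xy}\Phi(x-y)$.
\end{itemize}
Both expressions are within $(C/k)^{2k}$ of $e^{\kappa(x+y)^2/4}\ge1$. The ratio of the normalized densities is therefore uniformly within $(C/k)^{2k}$ of one. Their $\chi^2$ divergence, and hence their Kullback--Leibler divergence, is at most $(C/k)^{4k}$.

Split the nodes into $J=\lfloor p/2\rfloor$ independent pairs, leaving any remaining node isolated. Let $P_0$ use the first model on all pairs, and let $P_j$ switch pair $j$ to the second. Suppose that an estimator has error probability at most $\delta$. The events $A_j$ that it returns the graph of $P_j$ are disjoint, and each is an error under $P_0$. So for some $j$ we have $P_0^{\otimes n}(A_j)\le\delta/J$, while $P_j^{\otimes n}(A_j)\ge1-\delta$. By data processing,
\[
n\Big(\frac Ck\Big)^{4k}\ge(1-\delta)\log\frac J\delta-\log2\ge\frac18\log\frac p\delta .
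\]
Finally, $4k\log(k/C)=(2+o(1))(\lambda^2/\kappa)\log(1/\kappa)$. This proves (a), and also the lower bound in (b).

\subsection{Upper bound for unknown base measures}

Let $k=\lceil2(1+\gamma)\lambda^2/\kappa\rceil$ and $D=12k$. Take pair laws $P,P'$ with densities $F,F'$ and moment distance $\zeta$ as before, but now allow them different base measures satisfying Assumption~\ref{as:types}.

For a function of $(u,v,u',v')$, let a bar denote the exchange of $v$ and $v'$. Put
\[
N=F(u,v)F(u',v'),\qquad N'=F'(u,v)F'(u',v'),\qquad\psi=N\overline{N'}-\overline NN' .
\]
Then $P\otimes P=N\mu$ and $P'\otimes P'=N'\mu'$, where $\mu,\mu'$ are products of four base measures. These are invariant under the exchange, while $\psi$ changes sign. Consequently
\[
\int\psi\overline{N'}\,d(P'\otimes P')=0,\qquad\int\psi\overline{N'}\,d(P\otimes P)=\frac12\int\psi^2\,d\mu .
\]
The moments of $P\otimes P$ and $P'\otimes P'$ up to degree $D$ differ by at most $2\zeta$. Applying Lemma~\ref{lem:poly}(b) to $\psi\overline{N'}$ gives $\int\psi^2d\mu\le C\zeta+C^kk^{-6k}$. Applying both parts of that lemma to $\psi$ then gives
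\[
\|\psi_D\|_1\le C^k\big(\sqrt\zeta+k^{-3k}\big).
\]

On the line $(u,v,u',v')=s(e,f,-e,-f)$ we have
\[
e^{2\tau s^2}\psi=e^{4\tau s^2}\Phi_1(s)-\Phi_2(s).
\]
Each $\Phi_i$ is a product of four Laplace transforms of measures on $[-2\lambda,2\lambda]$. It is thus the Laplace transform of a positive measure on $[-8\lambda,8\lambda]$, with mass in $[e^{-12\lambda},e^{12\lambda}]$. The coefficients of the left side up to degree $D$ are at most $e^{2\lambda}\|\psi_D\|_1$. Lemma~\ref{lem:jacobi} with $R=8\lambda$ and $\sigma^2=8\tau$ gives $\zeta\ge C^{-k}k^{-4k}$, as before.

Let $\eta=k^{-(4+\gamma)k}$, so that $\zeta>2\eta$ for small $\kappa$. Declare a non-edge when some admissible pair law with $\theta=0$ has moments within $\eta$ of $\widehat M_{rt}$. Under \eqref{hoeffding}, this is correct for all pairs with probability $1-\delta$. Since
\[
\log\eta^{-2}=\big((16+4\gamma)(1+\gamma)+o(1)\big)\frac{\lambda^2}\kappa\log\frac1\kappa ,
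\]
the proof of Theorem~\ref{thm:minimax} is complete. \qed

\section{Proof of Theorem \ref{thm:sphere}}

\paragraph{Identifiability.}
The real sphere is a maximal totally real submanifold of the connected complex manifold $\{z\in\mathbb C^m:z^\top z=1\}$. So \eqref{cross} extends to $u,v$ in this manifold. Let $u',e_1,e_2$ be orthonormal, and likewise $v',f_1,f_2$. The complex lines $u=u'+s(e_1+ie_2)$ and $v=v'+s(f_1+if_2)$ lie in the manifold. On them, \eqref{cross} expresses
\[
\exp\{s^2(e_1+ie_2)^\top\Delta(f_1+if_2)\}
\]
as a quotient of two nonzero entire functions of exponential type. By Lindel\"of's theorem, an entire quotient of such functions is again of exponential type. The coefficient of $s^2$ therefore vanishes. The vectors $e_1+ie_2$ span $\mathbb C^m$, so $\Delta=0$.

\paragraph{Proof of (a).}
Put $\beta=\lambda/m\le\varepsilon/32$. If $x$ has density proportional to $e^{\langle c,x\rangle}$ on the sphere, then $\E x=\rho_m(\|c\|)\,c$, where $\rho_m(s)=I_{m/2}(s)/(sI_{m/2-1}(s))$. The Bessel recurrence reads $\rho_m=1/(m+s^2\rho_{m+2})$. For $\|c\|\le\lambda$ it gives
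\[
1-\beta^2\le m\rho_m(\|c\|)\le1 .
\]
The normalizing constant is a radial function of $c$. Differentiating it twice shows that $\E xx^\top$ has eigenvalue $\rho_m$ on $c^\perp$. The trace is one, so the last eigenvalue is $1-(m-1)\rho_m\ge\rho_m$. Thus $\E xx^\top\succeq(1-\beta^2)I/m$.

Let $\Gamma=m^2\E[U_rU_t^\top]$. If there is no edge, $U_r$ and $U_t$ are independent given the cavity fields, with means of norm at most $\lambda/m$. Hence $\|\Gamma\|_*\le\lambda^2$.

If there is an edge $\theta$, choose an orthogonal matrix $O$ such that $A=O\theta^\top$ is positive semidefinite, with trace $\|\theta\|_*$. Given everything but $U_t$, the field on $t$ is $c=\theta^\top U_r+b$, and $\|c\|\le\lambda$. Therefore
\begin{align*}
\|\Gamma\|_*\ge m^2\E[U_r^\top OU_t]
&=m\,\E\big[m\rho_m(\|c\|)\,(U_r^\top AU_r+U_r^\top Ob)\big]\\
&\ge m(1-\beta^2)\,\E[U_r^\top AU_r]-m\,\big|\E[U_r^\top Ob]\big|-m\beta^2\lambda .
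\end{align*}
Conditioning on everything but $U_r$ gives $m\,\E[U_r^\top AU_r]\ge(1-\beta^2)\|\theta\|_*$ and $m\,|\E[U_r^\top Ob]|\le\lambda^2$. It follows that
\[
\|\Gamma\|_*\ge\big[(1-\beta^2)^2(2+\varepsilon)-1-\beta\big]\lambda^2\ge(1+0.9\,\varepsilon)\lambda^2 .
\]

Each matrix $U_rU_t^\top$ has Frobenius norm one. By the bounded differences inequality, with probability $1-\delta$ all the empirical means have Frobenius error at most $C\sqrt{\log(p/\delta)/n}$. The nuclear-norm error in $\Gamma$ is at most $m^{5/2}$ times this. It is below $\varepsilon\lambda^2/3$ at the stated sample size, which proves (a).

\paragraph{Proof of (b).}
We may assume that $\kappa=(2-\varepsilon)\lambda^2$. Let $\tau=\kappa/m$, so that $\tau\le2\lambda^2/m\le\varepsilon\lambda/16$. Let $G\sim N(0,\tau I/2)$. Then $\E\|G\|\le\sqrt{\kappa/2}\le(1-\varepsilon/4)\lambda$, and Gaussian concentration gives
\[
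\Pr(\|G\|>\lambda-2\tau)\le e^{-(\varepsilon\lambda/8)^2/\tau}\le\zeta:=e^{-\varepsilon^2m/128}.
\]
Define
\[
\Phi(z)=\E\big[e^{\langle G,z\rangle}\mathbf 1\{\|G\|\le\lambda-\tau\}\big]=e^{\tau\|z\|^2/4}\Pr\big(\|G+\tau z/2\|\le\lambda-\tau\big).
\]
For $\|z\|\le2$, the last probability lies in $[1-\zeta,1]$.

Leave all nodes but two isolated, and restrict $G$ to $\{\|G\|\le\lambda-\tau\}$. The model with no edge and hidden field $(G,G)$ has density proportional to $\Phi(u+v)$. The model with edge $\tau I$ and hidden field $(G,-G)$ has density proportional to $e^{\tau\langle u,v\rangle}\Phi(u-v)$. Both have width at most $\lambda$, and $\|\tau I\|_*=\kappa$.

Each expression is $e^{\tau\|u+v\|^2/4}$ times a factor in $[1-\zeta,1]$. So both laws dominate $1-\zeta$ times one probability measure, and their total variation distance is at most $\zeta$. Distinguishing them with error at most $1/4$ requires $n\zeta\ge1/2$. \qed

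\end{document}
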